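# Implementing ELIZA with a Single Attention Primitive

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to prove that a Transformer can run a rule-based chatbot? Friedman, Panigrahi and Chen (2024) showed that a decoder-only Transformer can implement ELIZA by combining automaton simulations with mechanisms for segmenting and copying text. We give a short, self-contained proof that uses attention for just one operation: adding up the values stored under a given key. Template matching becomes a single recurrence, and the memory queue reduces to checking whether a counter has held its current value before. The construction has explicit weights, softmax attention and no positional encodings. For templates with at most $K$ wildcards, it uses $K+12$ layers with one head each.

## 1 Introduction

Explicit constructions explain how a Transformer can carry out a symbolic algorithm. Friedman et al. (2024) brought this method to dialogue by constructing a Transformer for ELIZA (Weizenbaum, 1966), a chatbot that matches inputs against templates, rearranges them into responses, varies its wording, and recalls earlier remarks.

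Their main theoretical result is presented as a construction, without a numbered theorem. Given a script and bounds on the number and length of utterances, it yields a softmax decoder without positional encodings that produces ELIZA's responses. Its width grows linearly with the template inventory. Matching takes one two-head layer per template symbol, or one layer per wildcard if more heads are available. The feedforward layers may compute arbitrary functions.

That last freedom permits an uninformative proof: pack the whole conversation into one vector and consult an exponentially large table. We instead keep the bounds on depth, heads and width, and build polynomial-size ReLU networks explicitly.

Our proof has three parts. First, one attention head and a feedforward network can compute an exact *keyed sum* (Lemma 1). Second, after a change of coordinates, a template match is a nondecreasing sequence of positions, which can be chosen greedily (Lemma 2). Third, an attempt to read the memory queue succeeds exactly when a certain counter repeats a value (Lemma 3). Everything else is counting and copying, both of which are keyed sums. We need no results about automata and no compilation theorem.

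## 2 Background: ELIZA

We formalize the version of ELIZA used by Friedman et al. (2024). Appendix A treats its variants. A conversation has the form

$$\texttt{u:}\ \text{input}\ \texttt{e:}\ \text{response}\ \texttt{u:}\ \text{input}\ \texttt{e:}\ \text{response}\ \cdots$$

where inputs and responses are strings over a finite vocabulary. A *turn* runs from one `u:` up to, but not including, the next.

### 2.1 Local Pattern Matching

A *template* is a sequence of symbols. Each symbol is either the *wildcard* `0`, which matches any string of words, or a set of words, which matches one word from that set. Sets cover literal words, word classes, and the symbol `1` for an arbitrary word. The symbol for exactly $n$ words abbreviates $n$ copies of `1`.

A match divides the input into *groups*, one per symbol. If there are several matches, ELIZA takes the one whose sequence of wildcard lengths is lexicographically least.

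A *script* is a ranked list of templates, each with a nonempty list of *reassembly rules*. ELIZA *selects* the highest-ranked template that matches. The lowest-ranked template is the *null template* $\varnothing$, a lone wildcard. An input that selects it is a *null input*.

A rule is a sequence of constant words and group numbers, followed by the constant `u:`. To apply it, ELIZA replaces each number by that group and translates the copied words by a fixed map $\varphi$, such as *my* $\mapsto$ *your*.

### 2.2 Long-Term Memory

**Cycling through reassembly rules.** The $n$th selection of a template uses the $n$th rule in its list, read cyclically.

**Memory queue.** One template $\mu\ne\varnothing$ has a second list of rules, the *memory rules*. Inputs that select $\mu$ are answered as usual and also appended to an initially empty queue. If a null input arrives while the queue is nonempty, ELIZA overrides the null response: it removes the oldest stored input and applies a memory rule to it. The $d$th removal uses the $d$th memory rule, read cyclically.

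## 3 Construction

**Setup.** We number the tokens by positive integers and write the conversation as $x_1x_2\cdots$. It is preceded by a beginning-of-sequence token $x_0=0$, as in the data of Friedman et al. Each Transformer layer applies causal dot-product softmax attention and then a position-wise ReLU network, both with residual connections. There are no positional encodings or normalization layers. The prediction is the token with the largest logit under a linear readout.

Let $K$ be the largest number of wildcards in a template. Let $L$ be the total length of the templates, counting two delimiters for each. Let $s$ be the size of the script: $L$, plus the total length of the rules, plus the size of the vocabulary.

> **Theorem 1.** For every script and every $N\ge s$, there is a Transformer that correctly predicts every token produced by ELIZA in every conversation of at most $N$ tokens. It has $K+12$ layers, one head per layer, and embedding dimension $O(L)$. Each feedforward network has $O(1)$ depth and $O(s^2N)$ units. The weights are integers, and $O(\log N)$-bit arithmetic suffices.

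All implied constants are absolute. To recover the original setting, take $N$ at least the product of the bounds on the number and length of utterances.

**Keyed sums.** A *register* assigns an integer to each position, and a *flag* is a register with values in $\{0,1\}$. We write $[\,\cdot\,]$ for the indicator of a condition. We use three *local operations*, which act at each position separately:

- integer affine combinations;
- *tables*, which are integer functions of a single integer;
- multiplication by a flag.

Comparisons, residues and conjunctions are tables applied to affine combinations. The only operation that moves information between positions is

$$\operatorname{Sum}(q,\kappa,v)(i)=\sum_{\substack{1\le j\le i\\ \kappa(j)=q(i)}}v(j).$$

Here the query $q$ and key $\kappa$ are registers, and $v$ is a vector of registers. An empty sum is zero.

> **Lemma 1.** Suppose all arguments and results have entries in $[-B,B]$. A local operation is computed exactly by a ReLU network with $O(1)$ depth and $O(B)$ units. On positions $0,\dots,N$, a keyed sum is computed exactly by one softmax head, preceded and followed by ReLU networks with $O(1)$ depth and $O(B)$ units per coordinate of $v$.

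The head attends to the matching positions and to position $0$. The weight on position $0$ reveals the softmax denominator, which the next network removes. Appendix B.1 gives the proof.

Write $\operatorname{Pre}(v)=\operatorname{Sum}(0,0,v)$ for a prefix sum. We begin by computing

$$\mathit{end}=[x=\texttt{e:}],\qquad (\mathit{pos},U,E)=\operatorname{Pre}\big(1,\,[x=\texttt{u:}],\,\mathit{end}\big).$$

Then $\mathit{pos}(i)=i$, and $\operatorname{Turn}(v)=\operatorname{Sum}(U,U,v)$ adds up $v$ over the current turn so far.

### 3.1 Local Pattern Matching

Enclose every template between `u:` and `e:`. For a given template, let $k$ be its number of wildcards and let $a_1,\dots,a_m$ be its other symbols, so that $a_1=\{\texttt{u:}\}$ and $a_m=\{\texttt{e:}\}$. Let $w(h)$ be the number of wildcards before $a_h$. Let $M$ be the largest $m$ in the script.

**Reading recent tokens.** For $0\le r<M$, put

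$$P_r=\operatorname{Pre}\big([\mathit{pos}\equiv r \bmod M]\,x\big),\qquad W=P-\operatorname{Sum}(\mathit{pos}-M,\ \mathit{pos},\ P).$$

The interval $(i-M,i]$ contains one position congruent to $r$, and $W_r(i)$ is the token there, taking $x_p=0$ for $p\le0$. Hence the last $M$ tokens are available by local operations:

$$x_{i-d}=\sum_r\,[i\equiv r+d \bmod M]\,W_r(i)\qquad(0\le d<M).$$

**Matching templates.** For $0\le\ell\le k$, we can now compute the flag

$$A_\ell(j)=\big[\,x_{j-m+h}\in a_h\text{ for all }h\text{ with }w(h)=\ell\,\big].$$

This flag lays $a_1\cdots a_m$ over the last $m$ tokens and checks only the symbols that follow exactly $\ell$ wildcards. The matching algorithm is

$$F_{-1}=[\operatorname{Turn}(1)\ge m],\qquad F_\ell=[\operatorname{Turn}(F_{\ell-1}A_\ell)\ge1]\quad(0\le\ell\le k).\tag{1}$$

> **Lemma 2.** Let an input have its `e:` at position $\omega$. The template matches the input if and only if $F_k(\omega)=1$. In the match chosen by ELIZA, a nonempty prefix of the enclosed template with $\ell$ wildcards and $h$ other symbols ends at position
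> $$\omega+1-\operatorname{Turn}(F_\ell)(\omega)-m+h.\tag{2}$$

*Proof.* Let $\alpha$ be the position of the input's `u:`. Given a match with wildcard lengths $\lambda_1,\dots,\lambda_k$, put

$$j_\ell=\alpha+m-1+\lambda_1+\dots+\lambda_\ell .$$

A prefix with $\ell$ wildcards and $h$ other symbols ends at $j_\ell-m+h$. In particular, $a_h$ is matched at $j_{w(h)}-m+h$, so

$$\alpha+m-1\le j_0\le\dots\le j_k\le\omega,\qquad A_\ell(j_\ell)=1\ \text{ for all }\ell.\tag{3}$$

Conversely, a sequence satisfying (3) tests only positions in $[\alpha,\omega]$. This interval contains one `u:` and one `e:`, which forces $j_0=\alpha+m-1$ and $j_k=\omega$. The differences $j_\ell-j_{\ell-1}$ are therefore the wildcard lengths of a match. Thus matches correspond exactly to solutions of (3).

Let $f_{-1}=\alpha+m-1$. Let $f_\ell$ be the least $j\in[f_{\ell-1},\omega]$ with $A_\ell(j)=1$, or $\infty$ if there is none. By induction, every solution has $j_\ell\ge f_\ell$. If $f_k<\infty$, then $(f_0,\dots,f_k)$ is itself a solution. So a match exists exactly when $f_k<\infty$, and in that case $f$ gives the lexicographically least wildcard lengths.

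Induction on (1) gives $F_\ell(i)=[i\ge f_\ell]$ for $\alpha\le i\le\omega$. This proves the first claim. When a match exists, it also gives $\operatorname{Turn}(F_\ell)(\omega)=\omega+1-f_\ell$, which proves (2). ∎

All templates use the same query and key $U$, so one vector-valued sum performs step $\ell$ for all of them. For each template $t$, let $\mathit{sel}_t$ be the flag that $\mathit{end}=1$, that $t$ matches, and that no higher-ranked template matches.

Formula (2), with $\mathit{pos}$ in place of $\omega$, gives a vector $c_t$ of *cuts*. At the end of a matching input, $c_{t,0}$ is the position of `u:`, and group $g$ occupies $(c_{t,g-1},c_{t,g}]$. For example, the template `0ab` on `u:bacaab e:` has $m=4$ and $(f_0,f_1)=(4,8)$. The cuts are $1,5,6,7$, giving the groups `baca`, `a`, `b`.

**Generating a response.** Number all entries of all rule lists by distinct positive integers. Suppose each `e:` holds the number $\rho$ of the rule to apply. If this is a memory rule, suppose it also holds the cuts $c_{\rm mem}$ of the recalled input. Sections 3.2 and 3.3 supply these values. Let $c$ collect $c_{\rm mem}$ and all the $c_t$. Then

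$$(\bar\omega,\bar\rho,\bar c)=\operatorname{Sum}\big(E,\ E,\ \mathit{end}\cdot(\mathit{pos},\rho,c)\big)$$

retrieves the data at the latest `e:`, since no other position contributes. The next token has index $n=\mathit{pos}+1-\bar\omega$ in the response.

Each rule $r$ refers to one fixed cut vector within $\bar c$, which we denote by $\gamma^r$. A constant item of the rule has length $1$, and a reference to group $g$ has length $\gamma^r_g-\gamma^r_{g-1}$. The total length $\Lambda_{r,p}$ of the first $p$ items is thus affine in $\bar c$. While ELIZA is responding, exactly one of the flags

$$I_{r,p}=[\bar\rho=r]\,[\Lambda_{r,p-1}<n\le\Lambda_{r,p}]$$

is on, and it identifies the item $r_p$ that supplies the next token. Define

$$\mathit{ptr}=\sum_{r_p\text{ a group }g}I_{r,p}\,\big(\gamma^r_{g-1}+n-\Lambda_{r,p-1}\big),$$

$$\mathit{out}=\varphi\big(\operatorname{Sum}(\mathit{ptr},\mathit{pos},x)\big)+\sum_{r_p\text{ a constant}}I_{r,p}\,r_p,$$

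where the sums range over pairs $(r,p)$ and $\varphi(0)=0$. If the active item is a group, then $\mathit{ptr}$ is the position of the word to copy. If it is a constant, then $\mathit{ptr}=0$ and the keyed sum is empty. In both cases $\mathit{out}$ is ELIZA's next token.

### 3.2 Cycling through Reassembly Rules

The register $C_t=\operatorname{Pre}(\mathit{sel}_t)$ counts the selections of $t$. Let the table $R_t(n)$ give the number of the $n$th rule in the cyclic list of $t$. Unless a memory is recalled, the rule to apply is

$$\rho_0=\sum_t \mathit{sel}_t\,R_t(C_t).$$

### 3.3 Memory Queue

Put $H=C_\mu-C_\varnothing$. This counter differs from the queue length because it decreases even when the queue is empty. Its history nevertheless tells us which reads succeed.

> **Lemma 3.** A null input ending at position $\omega$ finds the queue nonempty if and only if $H(\omega)=H(j)$ for some $1\le j<\omega$.

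*Proof.* We have $H(1)=0$, and $H$ changes by at most one per position. So the values $H(1),\dots,H(i)$ fill an interval of integers. We show by induction that the queue length after position $i$ is

$$H(i)-\min_{1\le j\le i}H(j).$$

Both quantities start at zero, and storing an input raises both by one. The only other change occurs at a null input, which lowers $H$ by one.

- If the queue was nonempty, $H$ was above its minimum. Its new value has occurred before, and both quantities fall by one.
- If the queue was empty, $H$ was at its minimum. Its new value has not occurred before, and both quantities remain zero.

These two cases complete the induction and prove the lemma. ∎

We can therefore detect and count removals by

$$\mathit{deq}=\mathit{sel}_\varnothing\,[\operatorname{Sum}(H,H,1)\ge2],\qquad D=\operatorname{Pre}(\mathit{deq}).$$

The $d$th removal returns the $d$th stored input. That input ends at the unique position with $\mathit{sel}_\mu=1$ and $C_\mu=d$. With $R_{\rm mem}$ the cyclic table of memory rules, the values needed for generation are

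$$c_{\rm mem}=\operatorname{Sum}(D,\ C_\mu,\ \mathit{sel}_\mu\,c_\mu),\qquad \rho=\mathit{deq}\cdot R_{\rm mem}(D)+(1-\mathit{deq})\,\rho_0 .$$

### 3.4 Assembling the Transformer

*Proof of Theorem 1.* Table 1 lists all the keyed sums. The arguments of each are obtained from $x$ and earlier rows by local operations of constant depth. By Lemma 1, each sum takes one single-head layer, whose feedforward network finishes that sum and prepares the next. The token embedding prepares the first sum, and the last network computes $\mathit{out}$.

Give token $a$ the logit $2a\cdot\mathit{out}-a^2$. This equals $\mathit{out}^2-(a-\mathit{out})^2$, so its unique maximum is at $a=\mathit{out}$. Appendix B.2 checks the size and precision bounds. ∎

| Layer | Keyed sum | Purpose |
|---|---|---|
| $1$ | $\operatorname{Pre}(1,[x=\texttt{u:}],\mathit{end})$ | position and turn numbers |
| $2$ | $\operatorname{Turn}(1)$ | position within the turn |
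| $3$ | $\operatorname{Pre}(([\mathit{pos}\equiv r \bmod M]\,x)_r)$ | recent tokens |
| $4$ | $\operatorname{Sum}(\mathit{pos}-M,\mathit{pos},P)$ | recent tokens |
| $5+\ell$, for $0\le\ell\le K$ | $\operatorname{Turn}(F_{\ell-1}A_\ell)$ | matching |
| $K+6$ | $\operatorname{Turn}((F_\ell)_\ell)$ | cuts |
| $K+7$ | $\operatorname{Pre}((\mathit{sel}_t)_t)$ | cycling |
| $K+8$ | $\operatorname{Sum}(H,H,1)$ | testing the queue |
| $K+9$ | $\operatorname{Pre}(\mathit{deq})$ | counting removals |
| $K+10$ | $\operatorname{Sum}(D,C_\mu,\mathit{sel}_\mu c_\mu)$ | recalling an input |
| $K+11$ | $\operatorname{Sum}(E,E,\mathit{end}\cdot(\mathit{pos},\rho,c))$ | retrieving the rule and cuts |
| $K+12$ | $\operatorname{Sum}(\mathit{ptr},\mathit{pos},x)$ | copying |

*Table 1: Every use of attention in the construction. The rows for matching and cuts process all templates in parallel.*

## 4 Discussion and Related Work

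**The original construction.** We keep several ideas from Friedman et al. (2024): counting delimiters, matching templates in parallel by attending across an utterance, copying by position, cycling by counting, and addressing a memory by its index. Their matching procedure builds on Liu et al. (2023) and Yang et al. (2024a). We know of no other proof of their result. Table 2 shows what the present proof removes.

| Component | Friedman et al. (2024) | This paper |
|---|---|---|
| Attention | Several RASP selectors, their conjunctions, and orthogonal codes for counts | One head design, testing equality of integers |
| Matching | A five-case recurrence, with two further modifications to reduce depth | Recurrence (1), applied to a window of recent tokens |
| Groups | Longest-prefix labels, which need a later correction for look-ahead | Formula (2) |
| Queue | An imported gridworld simulation with $2S$ heads for capacity $S$, or parsing of earlier responses | Lemma 3, with no separate capacity bound and no need to recognize responses |
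| Feedforward layers | Arbitrary functions | Explicit ReLU formulas |

*Table 2: The ingredients of the two constructions.*

**Programming with attention.** Lemma 1 combines known techniques. Counting through the weight on an initial token underlies `selector_width` in RASP (Weiss et al., 2021), and a related device recovers positions without encodings (Kazemnejad et al., 2023). Quadratic scores for lookup, ReLU tables and conditionals, and rounding of softmax outputs are standard (Yang et al., 2024b, 2025). Strobl et al. (2024) use prefix sums and lookups to express all first-order polyregular transductions. Their result concerns average-hard attention and works through decompositions into elementary transductions. Svete and Cotterell (2024) give other ways to read a window of recent tokens.

**Pattern matching and queues.** Greedy placement of the blocks between wildcards is classical in matching with don't-care symbols (see Pinter, 1985). The coordinates in Lemma 2 are the usual stars-and-bars substitution. Here they remove all shifts from the recurrence, which lets every template share one head. The queue-length identity in Lemma 3 is the reflection formula associated with Lindley (1952). The gridworld construction of Liu et al. (2023) also starts from an unclamped walk, but must handle two boundaries. ELIZA's queue has only one, so a test for a repeated value suffices.

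## 5 Conclusion

ELIZA can be written as $K+12$ keyed sums joined by elementary local operations, and each keyed sum takes one Transformer layer. This gives a direct proof of the representation result of Friedman et al. (2024), including its refinement to one layer per wildcard, with explicit weights and a single head per layer.

**Limitations.** As in the original construction, the network depends on a length bound chosen in advance. Its attention depth and embedding dimension are independent of that bound, but its feedforward size and weights are not. We give one exact mechanism for each subtask and do not reproduce the alternatives that Friedman et al. compare experimentally. We report no implementation and make no claim about what training finds.

## References

Dan Friedman, Abhishek Panigrahi, and Danqi Chen. 2024. Representing rule-based chatbots with Transformers. arXiv:2407.10949.

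Anthony Hay and Peter Millican. 2022. ELIZA is Turing complete. Blog post, elizagen.org.

Amirhossein Kazemnejad, Inkit Padhi, Karthikeyan Natesan Ramamurthy, Payel Das, and Siva Reddy. 2023. The impact of positional encoding on length generalization in Transformers. In *NeurIPS*.

D. V. Lindley. 1952. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48(2):277–289.

Bingbin Liu, Jordan T. Ash, Surbhi Goel, Akshay Krishnamurthy, and Cyril Zhang. 2023. Transformers learn shortcuts to automata. In *ICLR*.

Ron Y. Pinter. 1985. Efficient string matching with don't-care patterns. In *Combinatorial Algorithms on Words*. Springer.

Lena Strobl, Dana Angluin, David Chiang, Jonathan Rawski, and Ashish Sabharwal. 2024. Transformers as transducers. arXiv:2404.02040.

Anej Svete and Ryan Cotterell. 2024. Transformers can represent $n$-gram language models. In *NAACL*.

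Gail Weiss, Yoav Goldberg, and Eran Yahav. 2021. Thinking like Transformers. In *ICML*.

Joseph Weizenbaum. 1966. ELIZA—A computer program for the study of natural language communication between man and machine. *Communications of the ACM*, 9(1):36–45.

Andy Yang, David Chiang, and Dana Angluin. 2024a. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*.

Andy Yang, Lena Strobl, David Chiang, and Dana Angluin. 2024b. Simulating hard attention using soft attention. arXiv:2412.09925.

Andy Yang, Christopher Watson, Anton Xue, Satwik Bhattamishra, Jose Llarena, William Merrill, Emile Dos Santos Ferreira, Anej Svete, and David Chiang. 2025. The Transformer cookbook. arXiv:2510.00368.

## A ELIZA Algorithm Details

Section 2 uses the conventions of the main experiments of Friedman et al. (2024). Two variants that they describe need no additional layers.

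**Cycling on null responses.** To advance the null cycle only when a null response is actually given, replace $R_\varnothing(C_\varnothing)$ by $R_\varnothing(C_\varnothing-D)$.

**Storing every match.** To store every input that matches $\mu$, even when a higher-ranked template is selected, put $\mathit{enq}=\mathit{end}\cdot F_k$, where $F_k$ is the final flag of $\mu$. In Section 3.3, replace $\mathit{sel}_\mu$ and $C_\mu$ by $\mathit{enq}$ and $\operatorname{Pre}(\mathit{enq})$. The new prefix sum fits in layer $K+7$. A stored input is never null, so the proof of Lemma 3 is unchanged.

## B Construction Details

### B.1 Proof of Lemma 1

**Local operations.** Let $\operatorname{clip}(z)=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)$, which is $0$ for $z\le0$ and $1$ for $z\ge1$. Affine combinations need only a linear layer with a bias. For an integer $z\in[-B,B]$, a table $g$ and a flag $b$, we have

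$$g(z)=g(-B)+\sum_{r=-B}^{B-1}\big(g(r+1)-g(r)\big)\operatorname{clip}(z-r),$$

$$bz=\operatorname{ReLU}\big(z-B(1-b)\big)-\operatorname{ReLU}\big(-z-B(1-b)\big).$$

**Keyed sums.** We write positions as subscripts. Let $b_j=[x_j\ne0]$ and $\beta=\lceil\ln(4NB)\rceil$. The preceding network uses flag multiplications and tables of squares to prepare

$$\begin{aligned}
\text{query}_i&=\beta\,(-q_i^2,\ 2q_i,\ -1),\\
\text{key}_j&=\big(b_j,\ b_j\kappa_j,\ (b_j\kappa_j)^2\big),\\
\text{value}_j&=(1-b_j,\ b_jv_j).
\end{aligned}$$

The attention score is $0$ for $j=0$ and $-\beta(q_i-\kappa_j)^2$ for $j\ge1$. Hence the softmax denominator $Z$ lies in $[1,N+1]$.

Fix a coordinate of $v$, and let $S$ be its keyed sum at position $i$. The head returns

$$z=\frac1Z,\qquad y=\frac{\tilde S}{Z},\qquad\text{where}\quad \tilde S=\sum_{j=1}^{i}e^{-\beta(q_i-\kappa_j)^2}v_j .$$

Matching positions have coefficient $1$ in $\tilde S$, and all others have coefficient at most $e^{-\beta}$. Thus $|\tilde S-S|\le NBe^{-\beta}\le\frac14$. For each integer $r$, the quantity

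$$\theta_r=8(N+1)\Big(y-\big(r-\tfrac12\big)z\Big)=\frac{8(N+1)}{Z}\Big(\tilde S-r+\tfrac12\Big)$$

is a linear function of $(y,z)$ with integer coefficients. It is at least $2$ if $S\ge r$, and at most $-2$ if $S<r$. The following network therefore recovers $S$ exactly:

$$S=-B+\sum_{r=1-B}^{B}\operatorname{clip}(\theta_r).\qquad∎$$

### B.2 Size and Precision

**Range.** At every position, counts and cuts have magnitude $O(N)$. The registers $P_r$ and the lengths $\Lambda_{r,p}$ have magnitude $O(sN)$. Each retrieval, in layers $4$ and $K+10$ through $K+12$, has at most one nonzero term. The register $\mathit{ptr}$ is zero or a position, and token and rule numbers are $O(s)$. So Lemma 1 applies with $B=O(sN)$.

**Width.** The residual stream stores $x$, the constant $1$ and $\mathit{out}$. For each keyed sum, it also stores the prepared arguments, the head output and the exact result. Each value is written to fresh, initially zero coordinates, so residual connections cause no interference. The vectors in Table 1 have $O(L)$ coordinates in total, and there are $K+12=O(L)$ sums. The embedding dimension is therefore $O(L)$.

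All other registers are computed inside the feedforward networks where they are needed. One network uses $O(s)$ tables and recovered sum coordinates, at $O(B)$ units each. It also uses $O(s^2)$ flag multiplications and carried values, at $O(1)$ units each, where a value is carried through a hidden layer as $\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$. The total is $O(s^2N)$ units.

**Precision.** Since $s\le N$, all weights and attention scores are integers of magnitude $N^{O(1)}$. An error of at most $1/(8(N+1)(B+1))$ in $y$ and $z$ changes each $\theta_r$ by at most $1$, leaving every $\operatorname{clip}(\theta_r)$ unchanged. The exponentials lie in $[0,1]$ and $Z\ge1$, so fixed-point arithmetic with $O(\log N)$ bits achieves this accuracy. Each layer recovers exact integers, so errors do not accumulate.

### B.3 Pre-transformation Rules and Turing Machines

A *pre-transformation rule* rewrites an input and submits the result to ELIZA again. Following Friedman et al. (2024), we let the model print the rewritten input, with a marker word for any keyword that receives control. Such a rule consists of `u:`, then constant words and group numbers, then `e:`.

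Theorem 1 holds for these rules with the same construction. The delimiters still alternate, so matching and memory work as before. Generation is keyed by $E$, which does not change until the rule's last token has been produced.

This also recovers the Turing machine simulation that Friedman et al. derive from Hay and Millican (2022). Write a configuration as its tape, with the state inserted before the scanned cell and a blank $\square$ added at each end. For a transition that reads $a$ in state $q$, writes $b$ and enters $q'$, use the template $\texttt{0}\ \texttt{1}\ q\ a\ \texttt{0}$. Writing $\langle g\rangle$ for group $g$, its rule is

$$\begin{aligned}
&\texttt{u:}\ \square\ \langle1\rangle\ \langle2\rangle\ b\ q'\ \langle5\rangle\ \square\ \texttt{e:}&&\text{for a move to the right},\\
&\texttt{u:}\ \square\ \langle1\rangle\ q'\ \langle2\rangle\ b\ \langle5\rangle\ \square\ \texttt{e:}&&\text{for a move to the left}.
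\end{aligned}$$

Take $\varphi$ to be the identity, and let $\mu$ consist of an unused word. Each rule performs one step and leaves at least one cell on each side of the state. A halting configuration selects the null template, whose rule $\langle1\rangle\ \texttt{u:}$ prints it.

A run of $T\ge1$ steps on an input of length $n$ produces $O(T(n+T))$ tokens. Here $K=2$, so a 14-layer Transformer with one head per layer simulates every run that fits within its length bound $N$.
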